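# Will the Line Stretch Out? The Weakest Hypothesis over Unboundedly Many Sessions

Claude

*Autonomous unpublished manuscript*

## Abstract

Mittal and Thakkar characterise and compute the weakest assumptions under which a protocol achieves a goal, provided the assumptions come from a fixed finite list. They ask whether the answer remains a finite disjunction, and remains computable, in the full goal language, where a hypothesis may name any number of further sessions. Comparing hypotheses by implication over skeletons, we answer both questions in the negative and show which restriction restores an algorithm.

We treat typed protocols, whose parameters range over names, texts and symmetric keys, and local conclusions, which include secrecy, non-injective agreement and recent agreement. Suppose hypotheses may declare at most $k$ additional terms fresh, with no limit on sessions, parameters, orderings or uncompromised keys. Then a computable finite set of attacks determines which hypotheses suffice. It is decidable whether the weakest hypothesis is a finite disjunction, and that disjunction is computable when it exists. Without the bound $k$, no finite answer exists even for responder agreement in Needham–Schroeder–Lowe. Deciding whether one exists is then $\Sigma^0_2$-complete, already for one fixed protocol and a secrecy goal. No algorithm computes the answer even when it is promised to have at most one disjunct.

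## 1 Introduction

> *What, will the line stretch out to th' crack of doom?*
> Shakespeare, *Macbeth*, Act 4, Scene 1

Macbeth asks the witches a question and is answered with a procession of kings, each resembling the one before. The last carries a glass that shows still more. A designer who asks for all the circumstances in which a protocol is secure may get a similar reply: one sufficient hypothesis, then a longer one, then a longer one again. This paper studies whether the procession ends, and whether an algorithm can tell.

Rowe, Guttman and Liskov [2] raised the problem of finding the weakest hypotheses under which a protocol $\Pi$ guarantees a conclusion $\chi$. Mittal and Thakkar [1] solve it when a *situation* $\sigma$ fixes the sessions under discussion and the rest of the hypothesis is a subset of a finite set $U$ of trust assumptions. Their main theorem says that the weakest hypothesis is a finite disjunction, given by the minimal hitting sets of the minimal attacks. They compute it with a verifier as an oracle [1, Sections 5, 6 and 8].

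The goal language allows much more than a finite $U$. A hypothesis can introduce further sessions, relate their parameters, order their events, and make assumptions about their keys and nonces. The main open question of [1, Sections 10.1 and 12] is whether the theorem survives for such hypotheses.

**The answer.** Let $\mathcal L_k$ consist of the hypotheses that declare at most $k$ terms fresh beyond those of $\sigma$, with all other atoms unrestricted. Then $\mathcal L_\infty$ is the full language. Write $\mathrm W_k(\chi)$ for the weakest sufficient finite disjunction of members of $\mathcal L_k$, if there is one.

**Main Theorem.** *Let $\Pi$ be a typed protocol, $\sigma$ a situation and $\chi$ a local conclusion (Section 3). Compare hypotheses by implication over skeletons (Section 4).*

1. *For finite $k$, one can compute a finite set $\mathcal X_k$ of attacks such that a skeleton with at most $k$ additional fresh terms describes a sufficient hypothesis exactly when it has no weak map to a member of $\mathcal X_k$.*
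2. *Given $\Pi,\sigma,\chi$ and a finite $k$, one can decide whether $\mathrm W_k(\chi)$ exists, and compute it if it does.*
3. *$\mathrm W_\infty(\chi)$ need not exist, and its existence is $\Sigma^0_2$-complete. No algorithm computes it on all inputs where it exists with at most one disjunct. Both lower bounds hold for one fixed protocol and $\chi=\mathsf{false}$.*

**Why freshness is the boundary.** A session that originates no fresh value can be duplicated without spoiling an attack. With few fresh values, finitely many attacks therefore represent all the others. With unboundedly many, each fresh value can point to the unique session that originates it. A hypothesis can then spell out a linked list of any length, and the protocol can run an automaton on that list.

**What is new.** The finite representation of attacks, the criterion for a finite answer, and the lower bounds are ours. We use one substantial outside result, Barto and Bulín's theorem that absorption is decidable [7]. The product construction behind our criterion adapts that of Larose, Loten and Tardif [8]. Section 9 credits the other ingredients.

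**Contributions.**

1. *Finitely many attacks* (Section 5). They account for hypotheses with arbitrarily many sessions in any causal order.
2. *A criterion and an algorithm* (Section 6). For finite $k$, the answer is finite exactly when certain finite structures have tolerant polymorphisms. No verifier is assumed.
3. *The full language* (Sections 2 and 7). We give a counterexample on a standard protocol and find the exact degree of the existence problem.

## 2 An Example: How the Answer Becomes Infinite

The initiator of Needham–Schroeder–Lowe is
$$\mathrm{Init}(a,b,M,N)=\langle\, +\{M,a\}_{pk_b},\ -\{M,N,b\}_{pk_a},\ +\{N\}_{pk_b}\,\rangle,$$
where $a,b$ are names and $M,N$ are texts. The responder $\mathrm{Resp}(a,b,M,N)$ has the same messages with opposite signs. Let $\sigma$ say that $\mathrm{Resp}(a,b,M_0,N_0)$ has completed. Let $\chi$ say that $\mathrm{Init}(a,b,M_0,N_0)$ has completed. Over the two private-key assumptions, the answer reported in [1] is $\mathrm{Non}(sk_a)$.

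The full language offers other ways to secure the goal. A *link from $M$ to $M'$* is the following hypothesis:

- $\mathrm{Resp}(c,d,M,N)$ and $\mathrm{Init}(c,d,M',N)$ have both reached their second nodes;
- $N$ originates uniquely, at that responder's second node;
- $\mathrm{Non}(sk_c)$ and $\mathrm{Non}(sk_d)$ hold.

*A link forces $M=M'$.* Put $C=\{M,N,d\}_{pk_c}$ and $C'=\{N\}_{pk_d}$. We show by induction along the causal order that every regular transmission carrying $N$ is $C$ or $C'$. The originating transmission is $C$, and any other follows a reception of $N$ on its own strand. The adversary can neither create $N$ nor open $C$ or $C'$, so that reception is $C$ or $C'$. By typing, $C$ is accepted only by $\mathrm{Init}(c,d,M,N)$, which replies $C'$. The message $C'$ is accepted only at a responder's last node. This completes the induction. The link's initiator therefore received $C$, and $M=M'$.

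Let $H_j$ assert links from $M_0$ to $M_1$, and so on up to $M_j$, with nonces $N_1,\dots,N_j$. Let it also assert a completed $\mathrm{Init}(a,b,M_j,N_0)$. Then $H_j$ is sufficient, because it forces $M_0=M_j$. It is satisfiable by honest sessions that reuse their first nonce.

*Every link is needed.* Remove either strand of link $i$. Give $M_0,\dots,M_{i-1}$ one value and $M_i,\dots,M_j$ another, and keep all other values distinct. In each intact link, deliver the responder's reply to the initiator. The adversary builds every other reception from names, public keys, the two first nonces and $N_0$. It also creates $N_i$ if the responder of link $i$ was removed. The only completed initiator now has the wrong first nonce, so $\chi$ fails.

Thus sufficient hypotheses can depend on arbitrarily many sessions. Theorem 7.1 draws the formal conclusion.

## 3 Background: Protocols and Goals

### 3.1 Messages and Strands

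We work in strand spaces [3], as presented in [1, Section 3]. *Values* come in three infinite sorts: names, texts and symmetric keys. The *basic terms over* a value $v$ are $v$ itself and, if $v$ is a name, $pk_v$ and $sk_v$. We write them as $f(v)$ with $f\in\{\mathrm{id},pk,sk\}$.

Messages are built freely from basic terms by pairing and by encryption under basic keys. A message *carries* a basic term if that term occurs outside key position. The term *originates* at a transmission that is the first node of its strand to carry it.

A protocol is *typed* if each role parameter ranges over one sort of value. A regular strand consists of a role, a value for each parameter, and a positive height. Bundles contain regular strands and the usual Dolev–Yao strands. The adversary may create any basic term, and creating a term originates it.

### 3.2 The Goal Language

Variables are sorted and range over regular nodes or values. Terms are formed with $pk$ and $sk$ from variables and from the finitely many *constants* that occur in $\Pi$, $\sigma$ or $\chi$. The atoms are role positions $\rho_i(n)$, parameter atoms $p(n,v)$, $\mathsf{Preceq}$, $\mathsf{Coll}$ (same strand), equality, and the *origination atoms* $\mathrm{Non}(v)$, $\mathrm{Unq}(v)$ and $\mathsf{UnqAt}(n,v)$. In a bundle, the last three say that $v$ originates nowhere, exactly once, and exactly at $n$.

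A situation $\sigma$ is a conjunction of atoms over variables $\bar x$. A *hypothesis* is a formula $\exists\bar y.\Phi(\bar x,\bar y)$ with $\Phi$ a conjunction of atoms. It is *sufficient* if every bundle satisfies $\forall\bar x\bar y.(\sigma\wedge\Phi\Rightarrow\chi)$. It belongs to $\mathcal L_k$ if its $\mathrm{Unq}$ and $\mathsf{UnqAt}$ atoms declare at most $k$ distinct terms fresh, apart from terms that $\sigma$ declares fresh.

**Definition 3.1 (Local conclusions).** A conclusion $\chi(\bar x)$ is *local* if it is built with $\wedge$ and $\vee$ from $\mathsf{false}$ and formulas $\exists\bar n.\Delta$. Here $\Delta$ is a conjunction of atoms other than origination atoms, and $\bar n$ is a possibly empty list of node variables that $\Delta$ places on a single strand.

Each such formula asks for one session, with prescribed parameters and a prescribed order relative to the nodes of the situation. Secrecy, aliveness, non-injective agreement and recent agreement are local. From now on, $\Pi$ is typed and $\chi$ is local.

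## 4 The Order on Hypotheses

To compare hypotheses we need a class of models. The bundles of $\Pi$ will not do, since over them $\chi$ is trivially its own weakest hypothesis. We use skeletons, the standard models of the goal language [4, 5, 6]. They respect the roles and causality, but need not explain how a received message was produced.

**Definition 4.1 (Skeletons).** A *skeleton* $A$ consists of:

- a finite set $\mathrm{Val}(A)$ of values, including the constants;
- finitely many regular strands with parameters in $\mathrm{Val}(A)$, and a partial order $\preceq$ on their nodes;
- disjoint sets $\mathrm{non}(A)$ and $\mathrm{unq}(A)$ of basic terms over $\mathrm{Val}(A)$;
- an assignment $\eta$ of nodes and values to $\bar x$.

An *arrow* is a pair $t\preceq r$ of a transmission $t$ and a reception $r$. We require:

- **(S1)** Strand succession and the arrows generate $\preceq$.
- **(S2)** No node carries a member of $\mathrm{non}(A)$.
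- **(S3)** A member of $\mathrm{unq}(A)$ originates at most once. If it originates at $n$, then $n\preceq m$ for every node $m$ that carries it.
- **(S4)** $\sigma$ holds under $\eta$.

Here $\mathrm{Non}$ and $\mathrm{Unq}$ mean membership in the two sets, and $\mathsf{UnqAt}(n,v)$ means that $v\in\mathrm{unq}(A)$ and $v$ originates at $n$. We call $A$ a *$k$-skeleton* if $\mathrm{unq}(A)$ has at most $k$ members besides those that $\sigma$ declares fresh.

A *homomorphism* maps values to values of the same sort, fixing the constants, and maps strands to strands of the same role and no smaller height. It preserves parameters, $\eta$, $\preceq$, $\mathrm{non}$, $\mathrm{unq}$, and the origination nodes of members of $\mathrm{unq}$. It therefore preserves every hypothesis.

The *diagram* $\delta(A)$ is the hypothesis that describes $A$, with a variable for each node and value. It holds in a skeleton exactly when $A$ has a homomorphism to that skeleton. The diagram of a $k$-skeleton can be written in $\mathcal L_k$. We call $A$ *safe* if $\delta(A)$ is sufficient.

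**Definition 4.2 (Weakest hypothesis).** For $k\le\infty$, $\mathrm W_k(\chi)$ is a finite disjunction of sufficient members of $\mathcal L_k$ that holds in every skeleton satisfying some sufficient member of $\mathcal L_k$.

If it exists, it is unique up to equivalence over skeletons. The empty disjunction $\mathsf{false}$ is allowed.

A *part* of $A$ is a skeleton obtained by deleting strands, values or members of $\mathrm{unq}$, and restricting everything else. Restriction preserves (S1), because a path between two strands leaves the first at a transmission and enters the second at a reception. The *size* of a skeleton is its number of strands and values. Up to renaming, there are finitely many skeletons of each size.

**Lemma 4.3 (Bounded parts).** *$\mathrm W_k(\chi)$ exists if and only if, for some $n$, every safe $k$-skeleton has a safe part of size at most $n$. It is then the disjunction of the diagrams of the safe $k$-skeletons of size at most $n$.*

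*Proof.* A hypothesis needs only boundedly many witnesses. Suppose $A$ satisfies $H\in\mathcal L_k$. Keep the strands and values that witness $\sigma$ and $H$, the parameters of those strands, and the constants. Keep only the members of $\mathrm{unq}$ that $\sigma$ or $H$ uses. This gives a part that satisfies $H$, is a $k$-skeleton, and has size computably bounded in terms of $H$. If $H$ is sufficient, this part is safe, since every bundle satisfying its diagram satisfies $H$.

If $\mathrm W_k(\chi)$ exists, a safe $k$-skeleton satisfies its own diagram and hence a disjunct of $\mathrm W_k(\chi)$. It therefore has a safe part of bounded size.

Conversely, suppose the bound $n$ exists. A skeleton satisfying a sufficient member of $\mathcal L_k$ has a safe part that is a $k$-skeleton. It therefore has such a part of size at most $n$, and it satisfies that part's diagram. ∎

## 5 Sufficiency from Finitely Many Attacks

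In [1], a trust fails exactly when one of finitely many minimal attacks survives it. We prove the corresponding statement for $\mathcal L_k$. In this section and the next, $k$ is finite.

A skeleton *withholds* the members of $\mathrm{non}$ and those members of $\mathrm{unq}$ that originate in it. It is *realised* if the adversary can derive the message of each reception from the preceding transmissions and the basic terms that are not withheld [4]. An *attack* is a realised skeleton in which $\chi$ fails. Being an attack is decidable. A value is *spare* if all basic terms over it lie in $\mathrm{non}$.

**Lemma 5.1 (Bundles and attacks).** *A skeleton $A$ is unsafe exactly when it has a homomorphism to an attack. If $A$ is a $k$-skeleton, the attack can be chosen to be a $k$-skeleton with a spare value of each sort.*

*Proof.* This is the usual passage between a bundle and its regular part.

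*From a bundle.* Suppose a bundle satisfies $\delta(A)$ and violates $\chi$. Let $X$ consist of its regular strands with the causal order. Let $\mathrm{Val}(X)$ contain their parameters, the images of the values of $A$, and an unused value of each sort. Let $\mathrm{unq}(X)$ be the image of $\mathrm{unq}(A)$, and let $\mathrm{non}(X)$ contain all basic terms over $\mathrm{Val}(X)$ that originate nowhere in the bundle.

Causal paths leave strands at transmissions and enter them at receptions, which gives (S1). Below any node carrying a term is a minimal such node, where the term originates. This gives (S2) and (S3). The adversary strands below a reception derive its message and create no withheld term. Hence $X$ is the required attack.

*To a bundle.* Given an attack $X$, add adversary strands that follow a derivation for each reception. Use at most one create strand per basic term in the whole bundle. Also create each member of $\mathrm{unq}(X)$ that still has no origin. For each arrow $t\preceq r$, let the adversary pair the message of $t$ with the message for $r$ and separate them again before delivery. The causal order on regular nodes is then exactly $\preceq$. Among adversary strands, only create strands originate terms. The bundle therefore satisfies $\delta(X)$ and violates $\chi$. ∎

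A value is *distinguished* if it is a constant, is assigned by $\eta$, or underlies a member of $\mathrm{unq}$. A strand is an *anchor* if it contains a node assigned by $\eta$ or the origination node of a member of $\mathrm{unq}$. In a $k$-skeleton, the numbers of distinguished values and of anchors are computably bounded.

Let $Z$ be the set of nodes on anchors. The *place* of a node $n$ is
$$\theta(n)=\bigl(\{b\in Z:b\preceq n\},\ \{b\in Z:n\preceq b\}\bigr).$$
We call every pair of subsets of $Z$ a place, and put $(D,E)\sqsubseteq(D',E')$ when $D\subseteq D'$ and $E\supseteq E'$. Places form a finite lattice, and $\theta$ is monotone. For $b\in Z$,
$$\theta(b)\sqsubseteq\theta(n)\iff b\preceq n,\qquad \theta(n)\sqsubseteq\theta(b)\iff n\preceq b. \tag{1}$$
In particular, no other node has the same place as $b$.

**Definition 5.2 (Weak maps).** A *weak map* $g:A\to X$ is defined like a homomorphism, except that $n\preceq m$ need only imply $\theta(g(n))\sqsubseteq\theta(g(m))$.

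Weak maps send anchors to anchors. A homomorphism followed by a weak map is a weak map. Weak maps also preserve local conclusions: each order atom in such a conclusion compares two nodes on one strand or involves an anchor node, and (1) covers the second case.

**Lemma 5.3 (Copying).** *A skeleton with a weak map to an attack is unsafe.*

*Proof.* We duplicate sessions until the weak map becomes a homomorphism. Let $g:A\to X$ be the weak map. For each strand $s$ of $A$ such that $g(s)$ is not an anchor, add to $X$ a new copy $h(s)$ of $g(s)$, cut to the height of $s$. Let $h$ agree with $g$ on all other strands and on values. Besides succession and the arrows of $X$, add these edges:

- an edge from $t$ to $r'$, whenever $r'$ copies $r$ and $t\preceq r$ is an arrow of $X$;
- an edge from $h(t)$ to $h(r)$, for each arrow $t\preceq r$ of $A$.

*There is no cycle.* Label each node with the place in $X$ of its original. Labels are monotone along edges, so they are constant on a cycle. By (1), a cycle contains no anchor node. No edge leads from a copy to a non-anchor node of $X$. A cycle would thus lie within $X$ or within the copies, giving a cycle in $X$ or in $A$.

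*The result is an attack.* Let $X'$ have the generated order and the other data of $X$. Copies carry nothing in $\mathrm{non}$ and originate nothing in $\mathrm{unq}$. Each copied reception follows all transmissions that precede its original. Hence (S1)–(S4) hold and $X'$ is realised. Sending copies to their originals is a weak map from $X'$ to $X$, so $\chi$ fails in $X'$.

Finally, $h:A\to X'$ is a homomorphism, and Lemma 5.1 applies. ∎

**Theorem 5.4 (Finitely many attacks).** *One can compute a finite set $\mathcal X_k$ of attacks, each with a spare value of every sort, such that a $k$-skeleton is unsafe if and only if it has a weak map to a member of $\mathcal X_k$.*

*Proof.* One direction is Lemma 5.3. For the other, we shrink the attack $X$ supplied by Lemma 5.1.

*Few values.* Identify two undistinguished values $v,v'$ of the same sort if, for every $f$, either both or neither of $f(v),f(v')$ lie in $\mathrm{non}(X)$. At most $8+2+2$ classes remain. Replace each value by a representative of its class, and call the result $X_1$.

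Membership in $\mathrm{non}$ is constant on classes, and distinguished values are identified with nothing else. Hence $X_1$ is a skeleton, the replacement is a homomorphism, and spare values stay spare. Terms that were not withheld map to terms that are not withheld, so derivations carry over. The conclusion mentions only distinguished values, so it still fails.

*Few strands.* Call two strands of $X_1$ *alike* if they have the same role, height, parameters and sequence of places. By (1), an anchor is alike only to itself. Fix a linear extension $<$ of $\preceq$. For each class of alike strands and each position $i$, keep the member whose $i$-th node is least under $<$. Order the kept nodes by succession and by all transmission–reception pairs $t<r$ with $\theta(t)\sqsubseteq\theta(r)$. Call the result $X_2$.

The new order lies within $<$ and contains the restriction of the old one, so $X_2$ is a skeleton. By (1), no place has changed. If $t\preceq r$ is an arrow of $X_1$ and $r$ is kept, some kept $t'\le t$ has the same message and place as $t$. Then $t'$ precedes $r$ in $X_2$, so $X_2$ is realised. The inclusion of $X_2$ in $X_1$ is a weak map, so $\chi$ fails in $X_2$. Sending each strand to a kept strand alike to it is a weak map from $X_1$ to $X_2$.

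The size of $X_2$ is computably bounded in terms of $\Pi,\sigma,\chi$ and $k$. Let $\mathcal X_k$ consist of all attacks within that bound that have a spare value of each sort, up to renaming. ∎

Every skeleton is a $k$-skeleton for some $k$. Safety of any given skeleton is therefore decidable.

## 6 Computing the Weakest Hypothesis

### 6.1 Why a Finite Set of Attacks Is Not Enough

Take the roles $\langle+\{x,x\}_K\rangle$ and $\langle-\{x,y\}_K\rangle$, the situation $\mathrm{Non}(K)$, and the conclusion $a=b$ for two text variables. A chain of receiving strands with parameters $(a,y_1),(y_1,y_2),\dots,(y_j,b)$ is safe, since each reception forces an equality. Deleting any strand makes it unsafe. By Lemma 4.3, $\mathrm W_k(\chi)$ does not exist for any $k$.

Enumerating safe skeletons therefore need not terminate. We need a test for the bound in Lemma 4.3.

### 6.2 A Finite Structure for Each Base

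The *base* of a $k$-skeleton $A$ is the part consisting of its anchors, their parameters, its distinguished values and all of $\mathrm{unq}(A)$. There are finitely many bases up to renaming, and they can be listed. Fix one, $B$.

If $A$ has base $B$, call its other strands *extra*. For a set $S$ of extra strands, let $A|S$ be the part consisting of $B$, $S$ and the parameters of $S$. The *kind* of an extra strand records:

- its role and height;
- which parameters have values in $\mathrm{Val}(B)$, and those values;
- the order between its nodes and the nodes of $B$.

Its remaining parameters are *open*. Each kind occurs in a skeleton with a single extra strand, so the finitely many kinds can be listed.

A *template* is a pair $T=(X,g)$ with $X\in\mathcal X_k$ and $g:B\to X$ a weak map. A *candidate* $c$ of kind $\kappa$ over $T$ gives each open parameter $p$ a value $c(p)\in\mathrm{Val}(X)$ of the right sort. It also gives each position $i$ a place $\theta_i(c)$ of $X$, with $\theta_1(c)\sqsubseteq\theta_2(c)\sqsubseteq\cdots$. These places must respect the order with $B$ that $\kappa$ records, where a node $b$ of $B$ is given the place $\theta(g(b))$.

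The candidate is *real* if some initial segment of a strand of $X$ has the role and height of $\kappa$, the places $\theta_i(c)$, and the parameters specified by $c$ and $g$. Unreal candidates will stand for deleted strands, through which order constraints must still pass.

The finite structure $\mathbb A_B$ has one sort for the templates $T$, one for the pairs $(T,v)$ with $v\in\mathrm{Val}(X)$ of each value sort, and one for the pairs $(T,c)$ of each kind. Its relations are:

- **(R1)** each sort, and for each $f$ the set of pairs $(T,v)$ with $f(v)\in\mathrm{non}(X)$;
- **(R2)** the relation linking each pair $(T,e)$ to $T$;
- **(R3)** for each open parameter $p$, the relation linking $(T,c)$ to $(T,c(p))$;
- **(R4)** for each transmission position $i$ and reception position $j$, the relation linking $(T,c)$ to $(T,c')$ when $\theta_i(c)\sqsubseteq\theta_j(c')$.

We split the relations so that each argument has a fixed sort, and take the union of the sorts as the domain. Let $R_B$ be the set of all elements except the unreal candidates.

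A *polymorphism* is an operation on the domain that preserves every relation coordinatewise. Call it *tolerant* if its value lies in $R_B$ whenever at most one argument lies outside $R_B$. If there are no templates, the condition holds vacuously.

**Theorem 6.1 (When the answer is finite).** *$\mathrm W_k(\chi)$ exists if and only if $\mathbb A_B$ has a tolerant polymorphism for every base $B$. If $\mathbb A_B$ has one of arity $n+1$, then every safe $k$-skeleton $A$ with base $B$ has a safe part $A|S$ with $|S|\le n$.*

*Proof.* A polymorphism merges attacks on small parts into an attack on the whole. Conversely, an attack on a suitable product of templates yields a polymorphism.

**From a polymorphism to a bound.** Let $F$ be tolerant of arity $n+1$. Let $A$ have base $B$, and suppose every $A|S$ with $|S|\le n$ is unsafe. We show that $A$ is unsafe.

A *solution* chooses a template $T=(X,g)$, a value of $X$ for each value of $A$ outside $B$, and a candidate over $T$ for each extra strand. These choices must respect sorts, kinds, $\mathrm{non}$, open parameters, and the arrows between extra strands. Each requirement is an instance of (R1)–(R4). Applying $F$ pointwise to $n+1$ solutions thus gives a solution.

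*Small sets.* Let $|S|\le n$. Theorem 5.4 gives a weak map $h:A|S\to X$ with $X\in\mathcal X_k$. Choose the template $(X,h|_B)$, and send values outside $A|S$ to spare values. Give each node $m$ of $A$ the place
$$\theta^*(m)=\bigsqcup\{\theta(h(m')): m'\preceq m \text{ and } m' \text{ is in the domain of } h\}. \tag{2}$$
This function is monotone and agrees with $\theta\circ h$ on the domain of $h$. We obtain a solution whose candidates are real on $S$.

*Large sets.* If $|S|>n$, choose distinct $s_0,\dots,s_n\in S$. By induction, for each $i$ there is a solution that is real on $S\setminus\{s_i\}$. Each strand of $S$ is unreal in at most one of them, so applying $F$ gives a solution that is real on $S$.

A solution that is real on all extra strands defines a weak map from $A$ to $X$. Arrows within $B$ are respected by $g$, arrows between $B$ and extra strands by the definition of a candidate, and the others by (R4). By (S1), this suffices for the whole order. Hence $A$ is unsafe. Since there are finitely many bases, Lemma 4.3 now gives $\mathrm W_k(\chi)$.

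**From a bound to a polymorphism.** Let $n\ge1$ be a bound as in Lemma 4.3. Fix $B$ and templates $T_q=(X_q,g_q)$ for $0\le q\le n$. A *column* is an $(n+1)$-tuple of values of one sort, or of candidates of one kind, whose $q$-th entry belongs to $T_q$. A column of candidates is *marked* if at most one entry is unreal. Choose $L$ larger than the number of functions from columns to $\mathbb A_B$.

*A layered graph.* Regard the columns of values as new values. For each column $\bar c$ of candidates, of kind $\kappa$, and each layer $\ell\in\{1,\dots,L\}$, form a strand $[\bar c,\ell]$. Its role, height and fixed parameters come from $\kappa$. Its open parameter $p$ is the column $(c_0(p),\dots,c_n(p))$.

Let $G$ be the graph on the nodes of $B$ and of these strands with the following edges:

- strand succession and the arrows of $B$;
- the arrows between $B$ and $[\bar c,\ell]$ that its kind records;
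- an edge from node $i$ of $[\bar c,\ell]$ to node $j$ of $[\bar c',\ell']$, if $\ell<\ell'$ and (R4) holds for $i,j$ in every coordinate.

In coordinate $q$, label a node $b$ of $B$ by $\theta(g_q(b))$, and node $i$ of $[\bar c,\ell]$ by $\theta_i(c_q)$. Each of these labellings is monotone along edges.

The graph is acyclic. There is no cycle within $B$, and the layers exclude a cycle that avoids $B$. Any other cycle leaves $B$ at a transmission and returns at a reception. Their images under $g_0$ are distinct anchor nodes, so their labels differ by (1). But labels are constant on a cycle.

*A skeleton.* Let $A$ consist of $B$, all columns of values, and the strands of marked columns, ordered by reachability in $G$. Keep $\mathrm{unq}(B)$. Extend $\mathrm{non}(B)$ by each $f(\bar v)$ such that $f(v_q)\in\mathrm{non}(X_q)$ for all $q$.

Conditions (S1) and (S4) hold by construction. A kind determines where basic terms over $\mathrm{Val}(B)$ are carried, and it comes from an extra strand of a skeleton with base $B$. This gives (S3), and (S2) for those terms. If a strand of a marked column carried $f(\bar v)\in\mathrm{non}(A)$, a real entry $c_q$ would give a strand of $X_q$ carrying $f(v_q)\in\mathrm{non}(X_q)$, which is impossible. So $A$ is a $k$-skeleton.

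*The skeleton is unsafe.* A part of size at most $n$ involves at most $n$ marked columns. They are all real in some coordinate $q$. Projection to that coordinate, together with $g_q$, is a weak map from the part to $X_q$. Thus no part of size at most $n$ is safe. By the choice of $n$, $A$ is unsafe.

*The operation.* Take a weak map $h:A\to X$ with $X\in\mathcal X_k$, and put $T=(X,h|_B)$. Extend places to all of $G$ by (2), using reachability as the order. Together with the action of $h$ on values, this gives each strand $[\bar c,\ell]$ a candidate $F_\ell(\bar c)$ of its kind over $T$. It is real when $\bar c$ is marked.

By the choice of $L$, there are layers $\ell<\ell'$ with $F_\ell=F_{\ell'}$. Define
$$F(T_0,\dots,T_n)=T,\qquad F(\bar v)=(T,h(\bar v)),\qquad F(\bar c)=(T,F_\ell(\bar c)).$$
This preserves (R1)–(R3) by construction. It preserves (R4) because of the edges from layer $\ell$ to layer $\ell'$.

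Repeat the construction for every tuple of templates. No relation links tuples that lie over different tuples of templates. Tuples of mixed sort occur in no relation, so we send them to any template. The resulting $F$ is a tolerant polymorphism. ∎

### 6.3 The Algorithm

We use the following theorem of Barto and Bulín [7]. *Given a finite relational structure and a nonempty subset $R$ of its domain, it is decidable whether there is a polymorphism $F$, of some arity, that satisfies $F(x,\dots,x)=x$ and takes a value in $R$ whenever at most one argument lies outside $R$.* Such a subset is called an absorbing subuniverse.

**Theorem 6.2 (Decidability).** *Given a typed protocol, a situation, a local conclusion $\chi$ and a finite $k$, one can decide whether $\mathrm W_k(\chi)$ exists and compute it if so.*

*Proof.* The only gap between the two conditions is the identity $F(x,\dots,x)=x$, and passing to a core removes it.

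For each base $B$ with $\mathbb A_B$ nonempty, add $R_B$ as a unary relation. Tolerant polymorphisms already preserve it. Compute the core, a smallest substructure onto which the structure retracts. Composing with the retraction and the inclusion transfers tolerant polymorphisms in both directions. If $F$ is one on the core, then $\alpha(x)=F(x,\dots,x)$ is an automorphism. Hence $\alpha^{-1}\circ F$ is tolerant and satisfies the identity. The theorem of Barto and Bulín therefore decides the criterion of Theorem 6.1.

If the criterion holds, find a tolerant polymorphism for each base by searching through the arities. Theorem 6.1 then gives a size bound for Lemma 4.3. List the $k$-skeletons within that bound, select the safe ones by Theorem 5.4, and return the disjunction of their diagrams. ∎

## 7 Why Freshness Must Be Bounded

We now turn to $\mathcal L_\infty$.

**Theorem 7.1 (No finite answer).** *For Needham–Schroeder–Lowe with the situation and conclusion of Section 2, $\mathrm W_\infty(\chi)$ does not exist.*

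*Proof.* The chains $H_j$ violate Lemma 4.3. Let $A_j$ be the skeleton described by $\sigma\wedge H_j$, with distinct values and with an arrow between the second nodes of each link. Section 2 shows that $A_j$ is safe and that deleting any link strand makes it unsafe. Every safe part therefore has at least $2j$ strands. ∎

In particular, hypotheses are not well-quasi-ordered by strength, a possibility left open in [1, Section 10.1].

### 7.1 Languages as Weakest Hypotheses

Consider a nondeterministic automaton $\mathcal M$ with two one-way heads. Its input is a word over an alphabet $\Sigma$, followed by one of two end markers, $\dashv$ or $\bot$. Both heads start at the first symbol, in state $q_0$. A transition $(q,h,z,q')$ applies when head $h$ scans $z$, and advances that head if $z\in\Sigma$. The automaton accepts on reaching $q_f$.

Assume that $\mathcal M$ accepts every $w\bot$. Let $L_{\mathcal M}$ be the set of words $w$ for which it does not accept $w{\dashv}$.

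The protocol $\Pi_{\mathcal M}$ has symmetric-key constants $s^*$ and $K_z$, one for each state, letter and marker $z$. Its variables, called *pointers*, range over texts or names. Below, $a$ is a letter and $e$ is a marker.

| Role | Trace |
|---|---|
| Root | $-y,\ \ +\{s^*,y,y\}_{K_{q_0}}$ |
| $\mathrm{Cell}_a(x,y)$ | $-y,\ \ +(x,\{x,y\}_{K_a})$ |
| $\mathrm{Stop}_e(x)$ | $+(x,\{x\}_{K_e})$ |
| Step, for $(q,1,a,q')$ | $-(\{s^*,x,x'\}_{K_q},\{x,y\}_{K_a}),\ \ +\{s^*,y,x'\}_{K_{q'}}$ |
| Step, for $(q,1,e,q')$ | $-(\{s^*,x,x'\}_{K_q},\{x\}_{K_e}),\ \ +\{s^*,x,x'\}_{K_{q'}}$ |
| Leak | $-\{s^*,x,x'\}_{K_{q_f}},\ \ +s^*$ |
| $\mathrm{Forge}_C$ | $-(s^*,\bar z),\ \ +C$ |
| Listener | $-s^*$ |

Steps for the second head are symmetric. There is a Forge role for each ciphertext pattern $C$ that Step or Leak receives, with $\bar z$ its variables. We include every sorting of every role, subject to two restrictions: the pointer of Root is a text, and the two pointers of a Cell have different sorts.

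Consequently, a completed Cell or Stop strand always originates $x$, and pointers originate in no other way on regular strands. Likewise, $s^*$ originates exactly on completed Root strands.

Let $\sigma_0$ assert a completed Root with pointer $y_0$, a Listener, $\mathrm{Unq}(s^*)$, and $\mathrm{Non}(K_z)$ for all $z$. With $\chi=\mathsf{false}$, the goal is secrecy of $s^*$. For $w=a_1\cdots a_j$, let $\mathrm{List}_w$ be the hypothesis that there are completed strands
$$\mathrm{Cell}_{a_1}(y_0,y_1),\ \dots,\ \mathrm{Cell}_{a_j}(y_{j-1},y_j),\ \mathrm{Stop}_{\dashv}(y_j)$$
with $\mathrm{Unq}(y_i)$ for $0\le i\le j$.

**Proposition 7.2.** *A skeleton for $\Pi_{\mathcal M}$ and $\sigma_0$ is safe if and only if it satisfies $\mathrm{List}_w$ for some $w\in L_{\mathcal M}$.*

*Proof.* The secret leaks exactly when the automaton can be made to accept. After the leak, the Forge roles explain whatever else the skeleton contains.

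*Such lists are safe.* Suppose an attack satisfies $\mathrm{List}_w$, and order its nodes linearly, extending $\preceq$. The keys $K_z$ are withheld and never carried. Before the first Leak transmission, $s^*$ is sent only under those keys and is not derivable. The Listener shows that a first Leak transmission exists. No Forge strand has transmitted before it.

Up to that point, every available ciphertext under some $K_z$ comes from a Root, Cell, Stop or Step strand. By (S3), only one Root completes, and the only Cell or Stop transmission with first pointer $y_i$ is the one in the list. By induction, every state ciphertext sent so far has the form $\{s^*,y_i,y_{i'}\}_{K_q}$, where $(q,i,i')$ is a reachable configuration of $\mathcal M$ on $w{\dashv}$. The Leak strand received one with $q=q_f$. Hence $w\notin L_{\mathcal M}$.

*Reading a word from any other skeleton.* Suppose $A$ satisfies no $\mathrm{List}_w$ with $w\in L_{\mathcal M}$. Call a pointer value *fixed* if it lies in $\mathrm{unq}(A)$ and originates in $A$. Start at $y_0$. While the current pointer is fixed and originates on a Cell, record that Cell's letter and move to its second pointer. By (S3), the successive origination nodes descend strictly in $\preceq$ and all precede the Root transmission $o$. The process therefore stops, with a word $w$ and a pointer $y$.

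If $y$ is fixed, it originates on a $\mathrm{Stop}_e$ strand. If $e$ is $\dashv$, then $A$ satisfies $\mathrm{List}_w$, so $w\notin L_{\mathcal M}$. If $y$ is not fixed, add a strand $\mathrm{Stop}_\bot(y)$ and let $e$ be $\bot$. In every case, $\mathcal M$ accepts $we$.

*Building an attack.* Order the nodes of $A$ linearly, extending $\preceq$, and put the added Stop first if there is one. Immediately after $o$, insert the Step strands of an accepting computation and then a Leak. By (S3), every reception of $A$ that carries $s^*$ comes later. Immediately before each Step or Leak reception of $A$, insert Forge strands for the ciphertexts it expects. Let the new order be generated by succession and all pairs of a transmission and a later reception.

The new strands carry only terms already carried in $A$, so (S2) holds. Each inserted strand begins with a reception placed after the origins of the members of $\mathrm{unq}(A)$ that it carries. The only new origination is on the added Stop, which precedes all receptions and concerns a pointer that was not fixed. Hence (S3) holds, and the inclusion of $A$ is a homomorphism.

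A pointer carried by a reception is either not withheld or was sent in clear at its earlier origin. The accepting computation receives ciphertexts already sent by the list and by its own earlier steps. All remaining receptions need only pointers, the leaked $s^*$, and the forged ciphertexts. The skeleton is realised, so $A$ is unsafe. ∎

### 7.2 The Cost of the Full Language

**Theorem 7.3 (Undecidability).** *For typed protocols and local conclusions, existence of $\mathrm W_\infty(\chi)$ is $\Sigma^0_2$-complete. There is a fixed typed protocol for which it is $\Sigma^0_2$-hard with $\chi=\mathsf{false}$ and only $\sigma$ as input. For that protocol, no algorithm computes $\mathrm W_\infty(\mathsf{false})$ on all situations for which it exists with at most one disjunct.*

*Proof.* We let the safe lists be the halting computations of a universal machine.

*Membership.* Lemma 4.3 expresses existence as "there is $n$ such that every safe skeleton has a safe part of size at most $n$". Safety is decidable by Theorem 5.4, so this statement is $\Sigma^0_2$.

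*The protocol.* Let $E_e$ be the $e$-th recursively enumerable set. Fix a deterministic Turing machine, with start state $p_0$, that halts on $1^e01^i$ exactly when $i\in E_e$. Let $L_{\mathrm{halt}}$ consist of its halting histories $c_0\#c_1\#\cdots\#c_t$ on such inputs, one for each halting input.

A two-head automaton accepts the complement of $L_{\mathrm{halt}}$ by guessing an error. An error of format, including a wrong first or last configuration, is a regular condition. To find a wrong step, it puts its heads at the starts of $c_i$ and $c_{i+1}$ and compares them in parallel. This needs finite memory, because one step changes a configuration only near the machine's head. Adding a branch that accepts at $\bot$ gives $\mathcal M$ with $L_{\mathcal M}=L_{\mathrm{halt}}$. Fix the protocol $\Pi_{\mathcal M}$.

*Hardness.* Put $u_e=p_01^e0$. Let $\sigma_e$ extend $\sigma_0$ with completed Cells that spell $u_e$ from $y_0$, each with $\mathrm{Unq}$ on its first pointer. By (S3), any list from $y_0$ in a skeleton for $\sigma_e$ begins with these Cells. Proposition 7.2 shows that such a skeleton is safe exactly when it satisfies $\mathrm{List}_w$ for some $w$ in
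$$L_e=L_{\mathrm{halt}}\cap u_e\Sigma^*.$$
Moreover, $|L_e|=|E_e|$.

If $L_e$ is finite, the disjunction of these hypotheses is $\mathrm W_\infty(\mathsf{false})$. Suppose it is infinite. For $w\in L_e$, take the skeleton consisting of Root, Listener and the list for $w$, with distinct pointers and the order required by (S3). It is safe, and every safe part contains the whole list. By Lemma 4.3, $\mathrm W_\infty(\mathsf{false})$ does not exist. Since $\{e:E_e\text{ is finite}\}$ is $\Sigma^0_2$-complete [14], hardness follows.

*Non-computability.* Given a Turing machine, compute $e$ such that $E_e=\{0\}$ if the machine halts and $E_e=\emptyset$ otherwise. For $\sigma_e$, the answer is then a single satisfiable hypothesis $\mathrm{List}_w$ or $\mathsf{false}$, respectively. Whether a given finite disjunction holds in some skeleton is decidable, by the size bound in the proof of Lemma 4.3. An algorithm returning the answer would therefore decide halting. ∎

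The hypotheses $\mathrm{List}_w$ use only role-position, parameter and $\mathrm{Unq}$ atoms. Theorems 5.4, 6.2, 7.1 and 7.3 together prove the Main Theorem.

## 8 Scope and Limitations

**Protocols and conclusions.** The theorem of [1] allows any protocol and goal for which a verifier is available. Our positive results allow far more hypotheses, but need typed protocols and local conclusions. They do not cover a conclusion that relates two existentially quantified sessions to each other. We also do not treat channel assumptions, equational theories, or declarations that make a value fresh in every instance of a role.

**The meaning of "weaker".** Published definitions of skeletons differ in which facts about causality they build in. Ours includes (S1)–(S3), which hold for the regular part of every bundle, and Theorems 6.2 and 7.3 refer to that choice. Theorem 7.1 also holds for plain first-order implication, since a disjunction that is weakest in that sense would be weakest over skeletons.

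**Cost.** The algorithm is a decidability proof. It enumerates very large structures, and we have neither implemented it nor determined the complexity of the problem.

## 9 Related Work

### 9.1 Weakest Trust and Skeleton Semantics

The closest work is that of Mittal and Thakkar [1], from which we take the problem, the notion of a situation and the use of disjunctive hypotheses. The correspondence between conjunctions, skeletons and homomorphisms is due to Guttman [4] and Ramsdell [5]. Dougherty, Guttman and Ramsdell [6] compute minimal models of a given protocol theory, whereas we study the hypotheses that admit no violating model.

### 9.2 Finite Duality and Absorption

Larose, Loten and Tardif [8] show that a finite structure has finitely many critical obstructions exactly when some tolerant power maps to it, and that this is decidable. Bienvenu, ten Cate, Lutz and Wolter [10] apply this to rewriting ontology-mediated queries. Barto and Kazda [9] characterise absorption by a related bound on the arity of essential relations.

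In our setting, orderings survive the deletion of an intermediate session, and products of orders on places may contain cycles. Unreal candidates handle the first difficulty and lead to absorption [7]. The layers in Theorem 6.1 handle the second.

### 9.3 Bounded and Unbounded Freshness

Durgin, Lincoln, Mitchell and Scedrov [11] show that secrecy with bounded messages is decidable with boundedly many nonces and undecidable without that bound. We borrow their encoding of facts as ciphertexts under secret keys. Our undecidability has a different source, since each individual skeleton can be checked and only the family of all safe skeletons is out of reach. In that respect it resembles Datalog boundedness [15].

Identifying values to shrink an attack is a familiar technique, used for example by Comon-Lundh and Cortier [12]. Checking computation histories with multi-head automata [13] is standard.

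## 10 Conclusion

For typed protocols and local conclusions, a finite list of candidate assumptions can be replaced by a bound on freshness alone. Under that bound, finitely many attacks determine sufficiency, and an algorithm either returns the weakest hypothesis or reports that no finite disjunction expresses it. Without the bound, the line of hypotheses may stretch out forever, and no algorithm can tell whether it does. Whether the positive result extends to non-local conclusions remains open.

## References

1. B. Mittal and A. Thakkar. Trust a few: The weakest assumptions a protocol needs. arXiv:2610.09730, 2026.
2. P. D. Rowe, J. D. Guttman and M. D. Liskov. Measuring protocol strength with security goals. *International Journal of Information Security* 15, 2016.
3. F. J. Thayer, J. C. Herzog and J. D. Guttman. Strand spaces: Proving security protocols correct. *Journal of Computer Security* 7, 1999.
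4. J. D. Guttman. Security theorems via model theory. *EPTCS* 8, 51–65, 2009.
5. J. D. Ramsdell. Deducing security goals from shape analysis sentences. arXiv:1204.0480.
6. D. J. Dougherty, J. D. Guttman and J. D. Ramsdell. Homomorphisms and minimality for enrich-by-need security analysis. arXiv:1804.07158, 2018.
7. L. Barto and J. Bulín. Deciding absorption in relational structures. *Algebra Universalis* 78, 2017. arXiv:1601.06450.
8. B. Larose, C. Loten and C. Tardif. A characterisation of first-order constraint satisfaction problems. *Logical Methods in Computer Science* 3(4), 2007.
9. L. Barto and A. Kazda. Deciding absorption. *International Journal of Algebra and Computation* 26, 2016. arXiv:1512.07009.
10. M. Bienvenu, B. ten Cate, C. Lutz and F. Wolter. Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. *ACM Transactions on Database Systems* 39, 2014.
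11. N. Durgin, P. Lincoln, J. Mitchell and A. Scedrov. Multiset rewriting and the complexity of bounded security protocols. *Journal of Computer Security* 12, 2004.
12. H. Comon-Lundh and V. Cortier. Security properties: Two agents are sufficient. *Science of Computer Programming* 50, 2004.
13. A. L. Rosenberg. On multi-head finite automata. *IBM Journal of Research and Development* 10, 1966.
14. R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
15. H. Gaifman, H. Mairson, Y. Sagiv and M. Y. Vardi. Undecidable optimization problems for database logic programs. *Journal of the ACM* 40, 1993.
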